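# The Price of Perception in Lossy Compression: Sharp Bounds for General Distortion Measures

Claude

*Autonomous unpublished manuscript*

## Abstract

Requiring decoded signals to follow the source distribution raises the rate-distortion curve. Blau & Michaeli (2019) proved that the curve rises somewhere, and that under squared error it rises by no more than a doubling of the distortion. We determine where it rises, and by how much, for general distortion measures. For every source on $\mathbb R^n$, perfect perceptual quality costs at most $\log_2 3$ bits per dimension, with no increase in any even convex function of the error. This constant is optimal, and we find its counterpart at every perception level of every data-processing divergence. For each continuous distortion measure, we give an exact formula for the worst-case extra rate when the distortion may grow by a prescribed factor. The doubling bound is one value of this formula. At equal distortion, it gives $\frac12\log_2\frac43$ bits per dimension for squared error and $\log_2\frac54$ for absolute error. Finally, for symmetric distortion measures, we show that under the assumption of Blau & Michaeli the curve rises at all but isolated distortion levels.

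## 1. Introduction

A modern codec is expected to use few bits, to stay close to its input, and to produce outputs that look real. Blau & Michaeli (2019) captured these demands in the rate-distortion-perception function $R(D,P)$. Here $P=\infty$ gives Shannon's curve, and $P=0$ forces the output to have the law of the source. Besides monotonicity and convexity, they proved that

$$R(\cdot,0)\neq R(\cdot,\infty)\quad\text{under a mild assumption,}\tag{1}$$

$$R(2D,0)\le R(D,\infty)\quad\text{for squared error.}\tag{2}$$

Statement (1) covers almost any distortion measure, but its proof examines only rate zero and gives no magnitude. Statement (2) gives a magnitude for one distortion measure. The strongest later bound for general sources that we know of, due to Zou et al. (2026), also concerns squared error. Yet perceptual codecs are often trained with other losses, and for the $r$-th power of a norm the argument behind (2) guarantees only a factor of $2^r$.

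In this paper, we ask how many extra bits buy perceptual quality with no loss in distortion. For every source on $\mathbb R^n$ and every convex distortion measure, we prove that

$$R(D,P)\le R(D,\infty)+\theta(P)\,n\log 3.$$

The factor $\theta(P)\le1$ is explicit and depends only on the divergence. The inequality fails if $n$ is replaced by any number below $n-1$, unless $\theta(P)=0$. At $P=0$, one reconstruction serves all convex distortion measures simultaneously.

We then fix an arbitrary continuous distortion measure and find all pairs $(a,c)$ for which $R(aD,0)\le R(D,\infty)+c$ holds for every source. This is the best possible form of (2), and we evaluate it for the squared, absolute and Hamming distortions. We also replace (1), for symmetric distortion measures, by an exact criterion for the two curves to meet.

## 2. Background

### 2.1 Rate-Distortion Theory

The source $X\sim p_X$ and its reconstruction take values in a Polish space $\mathcal X$. A *distortion measure* is a continuous function $\Delta:\mathcal X\times\mathcal X\to[0,\infty)$ with $\Delta(x,x)=0$. Shannon's (1959) function is the infimum of the mutual information $I(X;\hat X)$ over channels $p_{\hat X|X}$ with $\mathbb E\,\Delta(X,\hat X)\le D$. It is convex and non-increasing in $D$. Logarithms are natural unless bits are mentioned.

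We call $\Delta$ *convex* if $\mathcal X=\mathbb R^n$ and $\Delta(x,\hat x)=\varphi(x-\hat x)$, where $\varphi$ is even, convex and vanishes only at the origin. Examples are the Huber loss and $\|x-\hat x\|^r$ for any norm and any $r\ge1$.

### 2.2 Perceptual Quality

Following Blau & Michaeli (2018; 2019), perceptual quality is measured by a divergence $d(p_X,p_{\hat X})\ge0$ that vanishes exactly when the two laws agree. Their function is

$$R(D,P)=\inf_{p_{\hat X|X}}\big\{I(X;\hat X):\ \mathbb E\,\Delta(X,\hat X)\le D,\ \ d(p_X,p_{\hat X})\le P\big\}.$$

Its operational meaning was established by Theis & Wagner (2021) and Chen et al. (2022). All our results concern this information function. The curve $R(\cdot,0)$ does not depend on $d$, and it bounds $R(\cdot,P)$ from above for every $P$.

## 3. The Price of Perception

Perceptual quality can be paid for in rate, in distortion, or in both. The following quantity records the worst-case exchange between them.

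**Definition 1.** *For a distortion measure $\Delta$ and a factor $a>0$, the price of perception $\Gamma(a)$ is the smallest $c\in[0,\infty]$ such that*

$$R(aD,0)\le R(D,\infty)+c\qquad\text{for every source on }\mathcal X\text{ and every }D\ge0.$$

In this notation, (2) says that $\Gamma(2)=0$ for squared error. The number $\Gamma(1)$ is the largest possible vertical gap between the two curves.

### 3.1 Bernoulli Source

Take $\mathcal X=\{0,1\}$, Hamming distortion and $X\sim\mathrm{Bern}(p)$ with $0<p<\frac12$. Shannon's curve reaches zero at $D=p$. At that point, the closed form of Blau & Michaeli (2019) gives

$$R(p,0)=2H_b(p)-H\big(\tfrac p2,\tfrac p2,\tfrac p2,1-\tfrac{3p}2\big),$$

where $H$ is entropy and $H_b$ is binary entropy. We show in the Supplementary Material that the largest gap over all $p$ and $D$ occurs at such a point. If $s\approx0.5437$ solves $s+s^2+s^3=1$, then

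$$\Gamma(1)=\log\big(1+\tfrac12s^2(1-s)\big)\approx0.094\text{ bits},\qquad\text{attained at }D=p=\frac{s^2}{1+s+2s^2}\approx0.138.\tag{3}$$

In this example the curves are separated on the whole interval $0<D<2p(1-p)$, their gap has a source-independent bound, and the worst case occurs at zero Shannon rate. We now generalize these three features in turn.

### 3.2 Theoretical Properties

We use two assumptions, each only where it is named.

**A1** The divergence obeys the data-processing inequality: passing both of its arguments through the same channel cannot increase it.

**A2** The function $k(z)=\mathbb E\,\Delta(X,z)$ takes at least two values on the support of $p_X$.

All $f$-divergences and Rényi divergences satisfy **A1**. Assumption **A2** is the hypothesis of (1).

We first locate the elevation. Let $X'$ be an independent copy of $X$ and let $D_{\max}=\mathbb E\,\Delta(X,X')$. Both curves vanish for $D\ge D_{\max}$. For $\beta>0$, put

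$$m_\beta(z)=\mathbb E\,e^{-\beta\Delta(X,z)},\qquad \bar m_\beta=\mathbb E\,e^{-\beta\Delta(X,X')},\qquad D_\beta=\frac{\mathbb E\big[\Delta(X,X')e^{-\beta\Delta(X,X')}\big]}{\bar m_\beta}.$$

**Theorem 1.** *Let $\Delta$ be symmetric and $D_{\max}<\infty$. Let $T$ be the set of $D\in(0,D_{\max})$ with $R(D,0)=R(D,\infty)$.*

1. *A level $D\in(0,D_{\max})$ lies in $T$ if and only if $D=D_\beta$ for some $\beta>0$ such that $m_\beta(z)\le\bar m_\beta$ for all $z\in\mathcal X$.*
2. *If **A2** holds, then $T\cap[\delta,D_{\max})$ is finite for every $\delta>0$.*
3. *If **A2** holds and $\Delta$ takes at most $L$ positive values on pairs of support points, then $|T|\le L-1$.*

All proofs are in the Supplementary Material. Exceptional levels do occur. Take $\mathcal X=\{0,1,2\}$, $\Delta=|x-\hat x|$ and $p_X=(\frac25,\frac15,\frac25)$. Then **A2** holds, but $m_{\log2}\equiv\frac35$, so $T=\{\frac8{15}\}$.

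Our main result bounds the size of the elevation. Define

$$\theta(P)=\inf\big\{\theta\in[0,1]:\ d(\mathrm{Bern}(1),\mathrm{Bern}(\theta))\le P\big\}.$$

Thus $\theta(0)=1$. Total variation gives $\theta(P)=\max(1-P,0)$, and $\mathrm{KL}(p_X\|p_{\hat X})$ gives $\theta(P)=e^{-P}$.

**Theorem 2.** *Let $\mathcal X=\mathbb R^n$.*

1. *For every source $X$ and every reconstruction $U$ with $\mathbb E\|X-U\|_2<\infty$, there is a reconstruction $\hat X$ with $p_{\hat X}=p_X$ such that*
$$I(X;\hat X)\le I(X;U)+n\log3$$
*and $\mathbb E\,\varphi(X-\hat X)\le\mathbb E\,\varphi(X-U)$ for all even convex $\varphi:\mathbb R^n\to\mathbb R$.*
2. *If **A1** holds, then for every convex distortion measure, every source and all $D,P\ge0$,*
$$R(D,P)\le R(D,\infty)+\theta(P)\,n\log3.$$
3. *If **A1** holds, then for every $n\ge2$ and $\varepsilon>0$ there are a convex distortion measure and a finitely supported source such that $R(1,\infty)=0$ and, for all $P\ge 0$,*
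$$R(1,P)\ge\theta(P)(n-1)\log3-\varepsilon.$$

Hence the best dimension-independent bound on the extra rate is exactly $\theta(P)\log_23$ bits per dimension.

The construction in part 1 is explicit. Take independent copies $W_1,W_2,\dots$ of the error $X-U$, add the noise $N=\sum_{j\ge1}3^{-j}W_j$ to the source, and sample $\hat X$ from the posterior. The distortion is controlled because $2N$ is an average of errors. The rate is controlled because adding one more error to $N$ merely dilates its law by $3$.

A particular distortion measure can have a much lower price. The next theorem gives it exactly, without convexity or symmetry.

**Theorem 3.** *For every distortion measure and every $a>0$,*

$$\Gamma(a)=\sup_{\beta,u,\nu,w}\ \log\frac{\big(\int e^{-a\beta\Delta(x,u)/2}\,\nu(dx)\big)^2}{\iint e^{\,w(x)-w(y)-\beta\Delta(x,y)}\,\nu(dx)\,\nu(dy)}.\tag{4}$$

*The supremum is over $\beta>0$, $u\in\mathcal X$, finite positive measures $\nu\ne0$, and bounded continuous $w$. Moreover:*

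1. *If $\Delta$ is symmetric, one may take $w=0$.*
2. *The constant $\Gamma(a)$ is already needed for sources and levels with $R(D,\infty)=0$.*
3. *Suppose $\Delta=\varphi(x-\hat x)$ on $\mathbb R^n$, with $\varphi\to\infty$ at infinity, and $\Gamma(a)<\infty$. Then the constant is needed at every rate: for all $r\ge0$ and $\varepsilon>0$, some source and level satisfy $R(D,\infty)\le r$ and $R(aD,0)\ge r+\Gamma(a)-\varepsilon$.*

## 4. Illustration

When $e^{-\beta\Delta}$ is a positive semidefinite kernel, (4) can often be evaluated by the Cauchy–Schwarz inequality.

**Corollary 1.** *For $0<a\le2$, the price of perception is as follows.*

| Distortion | $\Gamma(a)$ | $\Gamma(1)/n$ in bits |
|---|---|---|
| Squared error on $\mathbb R^n$ | $\dfrac n2\log\dfrac4{a(4-a)}$ | $\frac12\log_2\frac43\approx0.208$ |
| Absolute ($\ell_1$) error on $\mathbb R^n$ | $n\log\dfrac{4+a^2}{4a}$ | $\log_2\frac54\approx0.322$ |
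| Hamming on $\{1,\dots,q\}^n$ | $n\displaystyle\sup_{0<t<1}\log\Big(1+\frac{(q-1)(t^{a/2}-t)^2}{(1-t)(1+(q-1)t)}\Big)$ | at most $1$, and tends to $1$ as $q\to\infty$ |

### 4.1 Squared-Error Distortion

With $a=2(1-\rho)$, the first row says that every source satisfies

$$R\big(2(1-\rho)D,\,0\big)\le R(D,\infty)-\frac n2\log(1-\rho^2),\qquad0\le\rho<1.\tag{5}$$

The case $\rho=0$ is (2). An extra $0.01$ bits per dimension lowers the factor from $2$ to $1.77$, and $0.208$ bits removes it. By Theorem 3, the additive term cannot be reduced at any rate.

### 4.2 Other Distortion Measures

For absolute error, $\Gamma(1)$ is attained by independent coordinates that are zero with probability $\frac25$ and Laplace distributed otherwise.

Feature-based losses can be handled by comparison. Let $\Delta=\|x-\hat x\|_2^2+\alpha\|F(x)-F(\hat x)\|_2^2$, where $F$ is $\ell$-Lipschitz, and put $A=1+\alpha\ell^2$. Then $\Delta$ lies between the squared error and $A$ times the squared error. Using the first row with $a=1/A$ gives $\Gamma(1)\le\frac n2\log\frac{4A^2}{4A-1}$, whatever the number of features.

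Convexity cannot simply be dropped from Theorem 2. For $\Delta=\log(1+|x-\hat x|)$ on the real line, (4) gives $\Gamma(1)=\infty$ (Section D).

### 4.3 Related Work

Distribution-preserving compression was studied by Li et al. (2011) and Saldi et al. (2015), and Chen & Khisti (2026) survey the later theory. For squared error, Yan et al. (2021) showed that the factor $2$ is exact for perfectly realistic codes without shared randomness. Wagner (2022) and Qu et al. (2025) describe the effect of such randomness. There is no conflict with (5), because $R(D,0)$ corresponds in their setting to unlimited shared randomness.

Zhang et al. (2021) computed $R(D,P)$ for a scalar Gaussian source. The closest work to ours is that of Zou et al. (2026), who prove that under squared error the Gaussian is the hardest source with a given covariance. The upper bound (5) can also be obtained by applying their inequality conditionally on a reconstruction. Our main contribution is the treatment of distortion measures for which no Gaussian comparison is available.

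Several ingredients come from elsewhere:

- Posterior sampling is the device behind (2). Zou et al. (2026) apply it after Gaussian smoothing.
- Inequality (9) below is the rate-loss argument of Zamir & Feder (1992) and Zamir (1996). We combine it with a noise built from the error itself.
- The link between entropic self-transport and kernel quadratic forms appears in Feydy et al. (2019). Unweighted ratios like (4) define the maximum diversity of Leinster & Meckes (2016).
- Dembo & Kontoyiannis (2001) prove a result similar in spirit to parts 2 and 3 of Theorem 1, for the levels at which pointwise redundancy degenerates.

The constant $3$ is an entropic counterpart of Hadwiger's (1957) bound on translative kissing numbers (see Swanepoel, 2017). Part 3 of Theorem 2 needs a point configuration of the kind studied by Talata (2005), who constructed $\Omega(7^{n/2})$ points and conjectured a bound of $(3-c)^n$. The configuration we use exceeds that bound, so we verify it in full. It serves here only as a tool.

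## 5. Conclusion

For convex distortion measures, perfect perceptual quality costs at most $\log_23$ bits per dimension, and no smaller constant works. For each continuous distortion measure, (4) gives the exact worst-case exchange between extra rate and extra distortion. In a fixed dimension $n$, our bounds place the largest convex price between $(n-1)\log3$ and $n\log3$. We have not determined its exact value.

---

# Supplementary Material

Sections A–C prove Theorems 1–3, and Section D evaluates the examples. We write $\mu=p_X$, and $R_\mu$ when the source must be specified. A *self-coupling* of $\mu$ is a law on $\mathcal X^2$ with both marginals equal to $\mu$.

We use three standard properties of relative entropy (Dupuis & Ellis, 1997). It is jointly lower semicontinuous under weak convergence. For a fixed law $\rho$, the sets $\{\pi:\mathrm{KL}(\pi\|\rho)\le c\}$ are weakly compact. Finally, for measurable $\Phi$ bounded above,

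$$\int \Phi\,d\pi\le \mathrm{KL}(\pi\|\rho)+\log\int e^{\Phi}d\rho,\tag{6}$$

with equality for $\pi\propto e^\Phi\rho$. Since $\pi\mapsto\int\Delta\,d\pi$ is also lower semicontinuous, $R(D,0)$ is attained whenever it is finite.

## A. Proof of Theorem 1

**Preliminaries.** Since $D_{\max}<\infty$, some $z_0$ has $k(z_0)<\infty$. Extend it to a dense sequence $(z_j)$. By dominated convergence, $\mathbb E\min_{j\le J}\Delta(X,z_j)\to0$ as $J\to\infty$. Hence $R(D,\infty)<\infty$ for all $D>0$.

By (6), $R(D,0)\ge-bD-\log\bar m_b$ for all $b>0$. Also,

$$-\frac{\log\bar m_b}{b}\ge\frac{1-\bar m_b}{b}\longrightarrow D_{\max}\qquad(b\downarrow0).$$

Hence $R(D,0)>0$ for $D<D_{\max}$.

Finally, $0\le-\log m_\beta\le\beta k$ by Jensen's inequality, so $\log m_\beta$ is $\mu$-integrable.

**Necessity in part 1.** Let $D\in T$, and let $-\beta$ be a subgradient of $R(\cdot,\infty)$ at $D$. Then $\beta>0$, because $R(D,\infty)>0=R(D_{\max},\infty)$. Put $V=R(D,\infty)+\beta D$. Every reconstruction $Y$ satisfies

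$$I(X;Y)+\beta\,\mathbb E\,\Delta(X,Y)\ge V.$$

For a law $q$ on $\mathcal X$, apply this to the channel proportional to $e^{-\beta\Delta(x,y)}q(dy)$. Since $I(X;Y)\le \mathrm{KL}(p_{XY}\|\mu\otimes q)$, we get

$$V\le-\int\log\Big(\int e^{-\beta\Delta(x,y)}q(dy)\Big)\mu(dx).\tag{7}$$

In particular, $V\le-\int\log m_\beta\,d\mu$.

Define the law $Q(dx,dy)=e^{-\beta\Delta(x,y)}\mu(dx)\mu(dy)/m_\beta(x)$, and let $\pi$ attain $R(D,0)$. Because $D\in T$,

$$V\ge \mathrm{KL}(\pi\|\mu\otimes\mu)+\beta\!\int\!\Delta\,d\pi=\mathrm{KL}(\pi\|Q)-\int\log m_\beta\,d\mu\ge \mathrm{KL}(\pi\|Q)+V.$$

Therefore $\pi=Q$, $\int\Delta\,dQ=D$ and $V=-\int\log m_\beta\,d\mu$.

The transpose of $\pi$ also attains $R(D,0)$, so it too equals $Q$. Thus $Q$ is symmetric, which forces $m_\beta=\bar m_\beta$ $\mu$-almost everywhere. It follows that $D=D_\beta$ and $V=-\log\bar m_\beta$.

Now take $q=(1-t)\mu+t\delta_z$ in (7). This gives

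$$\int\log\big((1-t)\bar m_\beta+te^{-\beta\Delta(x,z)}\big)\mu(dx)\le\log\bar m_\beta,$$

with equality at $t=0$. Differentiating at $t=0$ yields $m_\beta(z)\le\bar m_\beta$.

**Sufficiency in part 1.** Suppose $m_\beta\le\bar m_\beta$ everywhere. Since $\int m_\beta\,d\mu=\bar m_\beta$, equality holds $\mu$-almost everywhere. So $Q$ is a self-coupling, with distortion $D_\beta$ and mutual information $-\beta D_\beta-\log\bar m_\beta$. Any $Y$ with distortion at most $D_\beta$ satisfies, by (6) with $\rho=\mu\otimes p_Y$,

$$I(X;Y)\ge-\beta D_\beta-\log\int m_\beta\,dp_Y\ge-\beta D_\beta-\log\bar m_\beta.$$

Hence $R(D_\beta,0)=R(D_\beta,\infty)$.

**Parts 2 and 3.** Choose support points $z,z'$ with $k(z)\ne k(z')$, and let $g(\beta)=m_\beta(z)-m_\beta(z')$. This function is analytic on $(0,\infty)$. By monotone convergence, $g(\beta)/\beta\to k(z')-k(z)\neq0$ as $\beta\downarrow0$, where the limit may be infinite. So $g$ has finitely many zeros in every interval $(0,B]$.

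Let $D\in T$, with $\beta$ as in the necessity proof. The function $m_\beta$ is continuous and almost everywhere constant, so it is constant on the support. Thus $g(\beta)=0$. If $D\ge\delta$, the subgradient inequality gives $R(\delta/2,\infty)\ge\beta\delta/2$, which bounds $\beta$. Since $\beta$ determines $D=D_\beta$, part 2 follows.

In part 3, $g$ is a nonzero linear combination of at most $L+1$ real exponentials. It therefore has at most $L$ real zeros, and one of them is $\beta=0$. ∎

## B. Proof of Theorem 2

**Construction.** Let $W=X-U$, and let $W_1,W_2,\dots$ be i.i.d. copies of $W$, independent of $(X,U)$. The series

$$N=\sum_{j\ge1}3^{-j}W_j$$

converges absolutely almost surely and in $L^1$. Shifting the index shows that

$$W+N\ \text{ has the same law as }\ 3N.\tag{8}$$

Put $Z=X+N$, and draw $\hat X$ from $p_{X|Z}(\cdot|Z)$ using fresh randomness. Then $(\hat X,Z)$ has the law of $(X,Z)$. In particular $p_{\hat X}=p_X$, and $N'=Z-\hat X$ has the law of $N$.

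**Distortion.** Let $\varphi$ be even and convex. It is bounded below by $\varphi(0)$, so all expectations below are defined. Since $X-\hat X=\frac12(2N')+\frac12(-2N)$,

$$\mathbb E\,\varphi(X-\hat X)\le\tfrac12\mathbb E\,\varphi(2N')+\tfrac12\mathbb E\,\varphi(-2N)=\mathbb E\,\varphi(2N).$$

The weights in $2N=\sum_j2\cdot3^{-j}W_j$ sum to one. By Jensen's inequality, $\mathbb E\,\varphi(2N)\le\mathbb E\,\varphi(W)$.

**Rate.** Data processing and the chain rule give

$$I(X;\hat X)\le I(X;U,Z)=I(X;U)+I(W;W+N\mid U)\le I(X;U)+I(W;W+N).\tag{9}$$

The last step uses $I(W;W+N\mid U)\le I(W,U;W+N)$ and the Markov chain $U\to W\to W+N$.

The noise $N$ need not have a density, so we smooth it. Let $G$ be an independent standard Gaussian vector and let $t>0$. An integrable vector plus independent nondegenerate Gaussian noise has finite differential entropy $h$. By (8),

$$
\begin{aligned}
I(W;W+N+tG)&=h(3N+tG)-h(N+tG)\\
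&=n\log3+h\big(N+\tfrac t3G\big)-h(N+tG)\ \le\ n\log3.
\end{aligned}
$$

The inequality holds because $N+tG$ is distributed as $N+\frac t3G$ plus independent noise. Letting $t\downarrow0$, lower semicontinuity gives $I(W;W+N)\le n\log3$. With (9), this proves part 1.

**Arbitrary perception levels.** Let $\Delta=\varphi(x-\hat x)$ be convex, and let $U$ have distortion at most $D$. For $\|w\|_2\ge1$, convexity gives $\varphi(w)\ge c\|w\|_2$, where $c>0$ is the minimum of $\varphi$ on the unit sphere. So $\mathbb E\|X-U\|_2<\infty$, and part 1 supplies $\hat X$.

Take any $\theta$ with $d(\mathrm{Bern}(1),\mathrm{Bern}(\theta))\le P$, and use the channel $\theta p_{\hat X|X}+(1-\theta)p_{U|X}$. Its distortion is at most $D$. Mutual information is convex in the channel, so its rate is at most $I(X;U)+\theta n\log3$. Applying **A1** to the channel $1\mapsto p_X$, $0\mapsto p_U$ gives

$$d\big(p_X,\ \theta p_X+(1-\theta)p_U\big)\le P.$$

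Taking the infimum over $U$ and $\theta$ proves part 2.

**Optimality.** Let $M=3^{n-1}$. List $\{-1,0,1\}^{n-1}$ as $v_1,\dots,v_M$, with non-increasing numbers of nonzero entries. On $\mathbb R^{n-1}\times\mathbb R$, use the norm $\|(v,t)\|=\|v\|_\infty+|t|$, and set

$$t_i=3^{\,i-M-1},\qquad x_i=\big((1-t_i)v_i,\ t_i\big).$$

Then $\|x_i\|\le1$. For $i<j$ we have $3t_i\le t_j\le\frac13$, and there are two cases.

- If $v_i$ and $v_j$ have different supports, the ordering provides a coordinate where $v_i$ is nonzero and $v_j$ is zero. Then $\|x_i-x_j\|\ge(1-t_i)+(t_j-t_i)\ge1+t_i$.
- If they have the same support, they have opposite signs in some coordinate. Then $\|x_i-x_j\|\ge(2-t_i-t_j)+(t_j-t_i)\ge1+t_i$.

So distinct points of $S=\{x_1,\dots,x_M\}$ are at distance at least $1+t_1$.

Let $X$ be uniform on $S$ and $\Delta=\|x-\hat x\|^r$, where $r\ge1$ is large enough that $\delta=(1+t_1)^{-r}\le\frac12$. The constant reconstruction $0$ shows that $R(1,\infty)=0$.

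Let $\hat X$ be feasible for $R(1,P)$. Applying **A1** to the indicator of $S$ gives $\Pr(\hat X\in S)\ge\theta(P)$. By Markov's inequality, the event $B=\{\hat X\in S,\ \hat X\ne X\}$ has probability at most $\delta$. When $\hat X\in S$ and $B$ fails, $X=\hat X$. Therefore

$$H(X|\hat X)\le H(\mathbf 1_B)+H(X|\hat X,\mathbf 1_B)\le H_b(\delta)+\big(1-\theta(P)+\delta\big)\log M.$$

Thus $R(1,P)\ge\theta(P)\log M-\delta\log M-H_b(\delta)$. Taking $r$ large proves part 3. ∎

## C. Proof of Theorem 3

For bounded continuous $f,g$ and $\beta\ge0$, define

$$\Lambda_\mu(f,g,\beta;D)=\int(f+g)\,d\mu-\beta D-\log\iint e^{f(x)+g(y)-\beta\Delta(x,y)}\mu(dx)\mu(dy).$$

We need the usual duality of entropic transport, in constrained form.

**Lemma 1.** $R_\mu(D,0)=\sup_{f,g,\beta}\Lambda_\mu(f,g,\beta;D)$.

*Proof.* For finite signed measures $p,q$ and $D\in\mathbb R$, let $J(p,q,D)$ be the infimum of $\mathrm{KL}(\pi\|\mu\otimes\mu)$ over laws $\pi$ with marginals $p,q$ and $\int\Delta\,d\pi\le D$. An empty infimum is $+\infty$.

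The function $J$ is convex, nonnegative and finite somewhere. It is also weakly lower semicontinuous. Indeed, along a convergent net with $J\le c$, choose feasible laws with relative entropy at most $c+\varepsilon$. By compactness they have a cluster point. That law has relative entropy at most $c+\varepsilon$ and is feasible for the limit.

The convex conjugate of $J$ at $(f,g,-\beta)$ is $+\infty$ for $\beta<0$. For $\beta\ge0$, it equals the logarithm of the double integral in $\Lambda_\mu$, by (6). When $\beta=0$, the optimizer in (6) may have infinite distortion, and we approach it by conditioning on compact sets. The Fenchel–Moreau theorem at $(\mu,\mu,D)$ gives the claim. ∎

Let $c$ denote the right side of (4). Allowing $\beta=0$ does not change $c$. Indeed, the ratio is then at most $1$ by Cauchy–Schwarz, while $\nu=\delta_u$ gives ratio $1$ for every $\beta$. To prove $\Gamma(a)\le c$, we may assume $c<\infty$.

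**Upper bound for a constant reconstruction.** Suppose $D=\int\Delta(x,u)\mu(dx)<\infty$. Given $f,g,\beta$, put $s=(f+g)/2$, $w=(f-g)/2$ and $\nu=e^s\mu$. The double integral in $\Lambda_\mu$ is then the denominator in (4). By Jensen's inequality,

$$\int(f+g)\,d\mu-a\beta D=2\int\Big(s(x)-\frac{a\beta}2\Delta(x,u)\Big)\mu(dx)\le2\log\int e^{-a\beta\Delta(x,u)/2}\nu(dx).$$

So $\Lambda_\mu(f,g,\beta;aD)\le c$, and Lemma 1 yields $R_\mu(aD,0)\le c$.

**Upper bound in general.** Let $I(X;U)<\infty$ and $\mathbb E\,\Delta(X,U)\le D$. Let $\mu_u$ be the law of $X$ given $U=u$, and put $D(u)=\int\Delta(x,u)\mu_u(dx)$. For almost every $u$, both $D(u)$ and $\mathrm{KL}(\mu_u\|\mu)$ are finite.

For such $u$, the previous step provides a self-coupling $\pi_u$ of $\mu_u$ with distortion at most $aD(u)$ and

$$\mathrm{KL}(\pi_u\|\mu\otimes\mu_u)=\mathrm{KL}(\pi_u\|\mu_u\otimes\mu_u)+\mathrm{KL}(\mu_u\|\mu)\le c+\mathrm{KL}(\mu_u\|\mu).$$

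Fix $f,g,\beta$ and apply (6) to $\pi_u$ with $\rho=\mu\otimes\mu_u$. This gives

$$\int(f+g)\,d\mu_u-a\beta D(u)\le c+\mathrm{KL}(\mu_u\|\mu)+\log\iint e^{f(x)+g(y)-\beta\Delta(x,y)}\mu(dx)\mu_u(dy).$$

This inequality no longer involves $\pi_u$, so no measurable selection is needed. Average it over $u$ and use concavity of the logarithm. The result is

$$\Lambda_\mu(f,g,\beta;aD)\le c+I(X;U).$$

Lemma 1 and an infimum over $U$ give $\Gamma(a)\le c$.

**Lower bound.** Fix $\beta,u,\nu,w$. By tightness and monotone convergence, it suffices to treat compactly supported $\nu$. Put

$$\psi(x)=e^{-a\beta\Delta(x,u)/2},\qquad\mu=\frac{\psi\,\nu}{\int\psi\,d\nu},\qquad D=\int\Delta(x,u)\mu(dx).$$

Then $R_\mu(D,\infty)=0$. Choose a bounded continuous $s$ equal to $-\log\psi$ on the support of $\nu$, and let $f=s+w$ and $g=s-w$. We have $\int(f+g)\,d\mu=a\beta D$ and $e^s\mu=\nu/\int\psi\,d\nu$. So $\Lambda_\mu(f,g,\beta;aD)$ is exactly the logarithm in (4), and by Lemma 1 it is at most $R_\mu(aD,0)$. This proves (4) and part 2.

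**Symmetry.** If $\Delta$ is symmetric, exchanging $x$ and $y$ lets us replace $e^{w(x)-w(y)}$ in (4) by $\cosh(w(x)-w(y))\ge1$. So $w=0$ is optimal, which proves part 1.

**Positive rates.** By the lower-bound step, choose a compactly supported $\mu$ and $u,D,f,g,\beta>0$ with $\Lambda_\mu(f,g,\beta;aD)\ge\Gamma(a)-\varepsilon/2$. Choose positive probabilities $q_1,\dots,q_J$ with entropy $r$. Let $\tilde\mu$ be the mixture, with these weights, of the translates of $\mu$ by $j\tau e_1$, where $e_1$ is a unit vector.

For large $\tau$ the supports are disjoint. Reconstructing the $j$-th component by $u+j\tau e_1$ shows that $R_{\tilde\mu}(D,\infty)\le r$.

On the $j$-th support, define $\tilde f,\tilde g$ by translating $f,g$ and subtracting $\frac12\log q_j$ from each. Extend them to bounded continuous functions. Then

$$\int(\tilde f+\tilde g)\,d\tilde\mu=\int(f+g)\,d\mu+r.$$

In the double integral, the pair of components $(i,j)$ has weight $\sqrt{q_iq_j}$. The diagonal terms add up to the original double integral, and the other terms tend to zero as $\tau\to\infty$. Lemma 1 gives $R_{\tilde\mu}(aD,0)\ge r+\Gamma(a)-\varepsilon$ for large $\tau$, which proves part 3. ∎

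## D. Derivation of the closed forms

Fix $\beta$ and $u$. Write $K=e^{-\beta\Delta}$ and $\psi=e^{-a\beta\Delta(\cdot,u)/2}$. Suppose that $K$ is a positive semidefinite kernel and that $\psi(x)=\int K(x,y)\sigma(dy)$ for a finite positive measure $\sigma$. Cauchy–Schwarz gives

$$\Big(\int\psi\,d\nu\Big)^2=\Big(\iint K\,d\nu\,d\sigma\Big)^2\le\iint K\,d\nu\,d\nu\cdot\int\psi\,d\sigma,$$

with equality at $\nu=\sigma$. So the largest ratio in (4) for this $\beta$ and $u$ is $\int\psi\,d\sigma$. The corresponding source is proportional to $\psi\sigma$.

For a distortion that is a sum over $n$ coordinates, $K$, $\psi$ and $\sigma$ are products, and positive semidefiniteness is preserved. It therefore suffices to treat $n=1$. The Gaussian, Laplace and Hamming kernels below are all positive semidefinite.

**Squared error.** By translation and scaling, take $u=0$ and $\beta=\frac12$. With $v=2/a\ge1$, we have $\psi(x)=e^{-x^2/(2v)}$. The measure $\sigma=\sqrt v\,\mathcal N(0,v-1)$ represents $\psi$, and

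$$\int\psi\,d\sigma=\frac v{\sqrt{2v-1}}=\frac2{\sqrt{a(4-a)}}.$$

**Absolute error.** Take $u=0$, $\beta=1$ and $b=a/2\le1$, so that $\psi(x)=e^{-b|x|}$. In the sense of distributions, $(1-\partial^2)e^{-|x|}=2\delta_0$ and $(1-\partial^2)\psi=2b\delta_0+(1-b^2)\psi$. Hence $\sigma=b\delta_0+\frac12(1-b^2)\psi\,dx$ represents $\psi$, and

$$\int\psi\,d\sigma=b+\frac{1-b^2}{2b}=\frac{4+a^2}{4a}.$$

For $a=1$, the atom carries a fraction $\frac25$ of the mass of $\psi\sigma$.

**Hamming distortion.** Put $t=e^{-\beta}$, $s=t^{a/2}\in[t,1)$ and $m=q-1$. The matrix $K$ has diagonal entries $1$ and all other entries $t$. Also $\psi(u)=1$, and $\psi=s$ elsewhere. Define

$$\sigma(x)=\kappa:=\frac{s-t}{(1-t)(1+mt)}\quad(x\ne u),\qquad\sigma(u)=1-mt\kappa.$$

These weights are nonnegative, because $0\le\kappa\le1/(1+mt)$. We have $(K\sigma)(u)=1$, and $(K\sigma)(x)=t+\kappa(1-t)(1+mt)=s$ for $x\neq u$. Finally, $\int\psi\,d\sigma=1+m(s-t)\kappa$, which is the expression in the table.

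For $a=1$ this value is

$$1+\frac{ms^2}{1+ms^2}\cdot\frac{1-s}{1+s}.$$

It is below $2$, and it tends to $2$ when $s=m^{-1/4}$ and $m\to\infty$. This completes the proof of Corollary 1.

**Bernoulli source.** For $m=1$, the logarithmic derivative of the second term above is

$$\frac2{s(1+s^2)}-\frac2{1-s^2}.$$

It changes sign once in $(0,1)$, from positive to negative, where $s+s^2+s^3=1$. There $(1+s)(1+s^2)=2$, which gives the value in (3). The source $\psi\sigma$ has weights proportional to $1+s+s^2$ and $s^2$, which gives the stated $p$.

**An infinite price.** Let $\Delta=\log(1+|x-y|)$ on $\mathbb R$. In (4), take $a=1$, $\beta=\frac12$, $u=0$, $w=0$ and $\nu=x^{-3/4}dx$ on $[1,L]$. Since $(1+x)^{-1/4}\ge(2x)^{-1/4}$ there, the numerator is at least $2^{-1/2}(\log L)^2$. The denominator is at most

$$\int_1^Lx^{-3/4}\int_0^\infty y^{-3/4}|x-y|^{-1/2}\,dy\,dx=\log L\int_0^\infty t^{-3/4}|1-t|^{-1/2}\,dt.$$

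The last integral is finite, so letting $L\to\infty$ gives $\Gamma(1)=\infty$. ∎
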